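# Nonlinear reconciliation: Two-sided error reduction theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting a forecast onto a nonlinear constraint can increase its error. For a hypersurface bounding a convex set, Nespoli et al. (2025) proved that this cannot happen when the forecast lies outside the set. This paper removes that side condition for the expected squared error. We show that, for symmetric errors, every such hypersurface retains a fraction $1-\Lambda/2$ of the gain obtained on its tangent hyperplane. Here $\Lambda$ is an explicit index of the law of the error's scale, and the fraction is the best possible. As a consequence, reconciliation lowers the mean squared error, at every curvature and noise level, for Gaussian errors in up to seven variables and for Student errors with up to ten degrees of freedom in any number of variables. For isotropic Gaussian errors in a large dimension $n$, we prove that the largest safe noise level is of order $\tau n^{-1/4}$, where $\tau$ is the smallest radius of curvature. Finally, for manifolds of any codimension and curvature sign, we give a sharp point-wise condition and show that the safe level is of order $\tau/n$ at fixed codimension, with $\tau$ the reach.

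## 1 Introduction

When several signals obey a known constraint and are predicted separately, the predictions usually violate it. Reconciliation replaces them with the nearest point that satisfies it. Under a linear constraint this step never increases the error. Under a nonlinear one it can.

The known guarantees for curved constraints cover only some of the forecasts. If the constraint is the boundary of a convex set, they cover the forecasts outside the set, and they say nothing on how the gains made there compare with the losses made inside. This paper makes that comparison. It answers the question: if every forecast is reconciled, wherever it falls, does the mean squared error (MSE) go down?

### 1.1 Linear reconciliation

Hyndman et al. (2011) formulated linear reconciliation as a least squares problem, and Wickramasuriya et al. (2019) derived the weights that minimize the error variance. Panagiotelis et al. (2021) interpreted these methods as projections. Their Theorem 3.1 shows that an orthogonal projection never increases the error. For a hyperplane, the squared error falls by exactly the square of the normal component of the error. We use this quantity as our benchmark.

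### 1.2 Non-linear reconciliation

The closest work is that of Nespoli et al. (2025). Their Theorem 1 concerns a $C^2$ hypersurface $\{f=0\}$ with a convex sub or super level set. It guarantees a reduction when $\operatorname{sign}(f(\hat z))\,\lambda_{\min}(H_{tan}(\tilde z))>0$, where $\hat z$ is the forecast, $\tilde z$ its projection and $H_{tan}$ the tangential Hessian of $f$. This condition places $\hat z$ outside the convex set. Their Theorem 2 gives a similar sign condition for several convex constraints. For the remaining forecasts they estimate the probability of a reduction from data.

Girolimetto et al. (2025) also prove the guarantee on the outer side. For general constraints they construct, by solving an optimization problem for each forecast, a ball of true values on which the error falls. Biswas et al. (2026) develop and test probabilistic versions of nonlinear reconciliation.

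In statistics, projection onto a convex set is well understood (Chatterjee, 2014). Fefferman et al. (2026) project onto the convex hull of a manifold, which does not in general give a coherent point. For projection onto the manifold itself, Hendriks and Landsman (2007) give asymptotic results. Hansen and Sokol (2014) give a Gaussian risk formula for every closed set. We know of no earlier result that determines the sign of the expected gain over all convex hypersurfaces.

### 1.3 Contributions

1. In Section 3.1 we prove Theorem 1, a lower bound on the expected gain with an optimal constant. It needs no side condition, no smoothness, and no bound on curvature or noise.
2. In Sections 3.2 and 3.3 we allow additional linear constraints, show that a second convex constraint cannot be allowed, and apply Theorem 1 to standard error laws.
3. In Section 3.4 we prove Theorem 2, which determines the safe Gaussian noise level in high dimension up to a constant factor.
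4. In Section 3.5 we prove Theorem 3, which gives point-wise and expected reductions without convexity and in any codimension.

## 2 Nonlinear reconciliation problem

Let $M\subset\mathbb R^n$ be the closed set of coherent points. A forecast $\hat z$ is reconciled to a global minimizer

$$\tilde z\in\arg\min_{p\in M}\|p-\hat z\|,$$

with ties broken in any measurable way. We use the Euclidean norm. A weighted norm $(x^\top Wx)^{1/2}$ with $W\succ0$, used both to project and to measure the error, reduces to this case in the coordinates $W^{1/2}x$. The hypotheses of Theorem 1 and its corollaries are invariant under this change.

Let $z\in M$ be the true point, $\varepsilon=\hat z-z$ the forecast error and $\delta_\pi=\tilde z-\hat z$ the adjustment. The *gain* is

$$\Delta=\|\hat z-z\|^2-\|\tilde z-z\|^2=\|\delta_\pi\|^2+2\,\delta_\pi^\top(z-\tilde z).\tag{1}$$

Since $\|\delta_\pi\|\le\|\varepsilon\|$, we have $\|\tilde z-z\|\le2\|\varepsilon\|$ and $|\Delta|\le3\|\varepsilon\|^2$. We write $x_\pm=\max(\pm x,0)$.

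**Error model.** Expectations are taken over $\varepsilon$ with $z$ fixed. If $z$ is random, the hypotheses are to be read conditionally on $z$. This is the usual model of state estimation. It is also the model of the isotropic experiment in Section 3.3 of Nespoli et al. (2025).

**Definition 1 (Scale variable and its index).** A *scale variable* is a positive random variable $R$ with $s=\mathbb ER^2<\infty$ and a density $\rho$ such that $w(r)=r^2\rho(r)$ is nondecreasing on $(0,r_*]$ and nonincreasing on $[r_*,\infty)$, for some $r_*>0$. Its *index* is

$$\Lambda=\sup_{t\ge0:\,V(t)>0}\frac{U(t)^2}{s\,V(t)},\qquad U(t)=\mathbb E\big[R^2\mathbf 1_{\{R>t\}}\big],\qquad V(t)=\mathbb E(R^2-t^2)_+ .$$

Taking $t=0$ shows that $\Lambda\ge1$. Multiplying $R$ by a constant leaves $\Lambda$ unchanged, so the index does not depend on the noise level. It is small when $\log R$ is spread out: Appendix A.1 shows that

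$$\Lambda\le1+s^{-1}\sup_{r>0}r^3\rho(r)<\infty.\tag{2}$$

## 3 Error reduction theorems

In the proofs we place the origin at $z$. We first express the gain through the distance to $M$ along the ray from the truth to the forecast. The lemma is a radial form of the classical formula for the gradient of the squared distance, which also underlies Hansen and Sokol (2014).

**Lemma 1 (Radial identity).** *Fix $\xi\in\mathbb R^n$ and let $d(r)=\operatorname{dist}(z+r\xi,M)$. For almost every $r>0$, the gain at $\varepsilon=r\xi$ is*

$$\Delta=r\,(d^2)'(r)-d(r)^2,$$

*whichever nearest point is chosen.*

**Proof.** The function $d^2$ is locally Lipschitz, so it is differentiable at almost every $r$. Take such an $r$ and a nearest point $p$ to $\varepsilon=r\xi$. The function $t\mapsto\|t\xi-p\|^2-d(t)^2$ is nonnegative and vanishes at $r$. Hence $(d^2)'(r)=2\xi^\top(\varepsilon-p)$, and

$$r(d^2)'-d^2=2\varepsilon^\top(\varepsilon-p)-\|\varepsilon-p\|^2=\|\varepsilon\|^2-\|p\|^2.\qquad\square$$

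### 3.1 Constant sign curvature hypersurfaces

Let $M=\partial K$, where $K\ne\mathbb R^n$ is closed and convex with nonempty interior. We call $M$ a *convex hypersurface*. This class contains every hypersurface in Theorem 1 of Nespoli et al. (2025).

Let $\nu$ be an outer unit normal to $K$ at $z$, and let

$$g=\nu^\top\varepsilon$$

be the normal component of the error. If $M$ were the hyperplane through $z$ with normal $\nu$, the gain would be $g^2$.

Let $h_K$ be the support function of $K$. The signed distance to $M$, positive outside $K$, has the standard representation (Hiriart-Urruty, 1979)

$$b(x)=\max_{\|u\|=1}\{u^\top x-h_K(u)\}.\tag{3}$$

So $b$ is convex and 1-Lipschitz, $|b|=\operatorname{dist}(\cdot,M)$, and $b(z+\varepsilon)\ge g$. By Lemma 1, the mean gain along a ray is therefore a value of the functional

$$J(q)=\mathbb E\big[2R\,q(R)q'(R)-q(R)^2\big]$$

at a convex function $q$. The next lemma bounds $J$ by showing that the worst $q$ has a single corner.

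**Lemma 2 (Gain along a ray).** *Let $R$ be a scale variable and $c\in\mathbb R$. Let $q:[0,\infty)\to\mathbb R$ be convex and Lipschitz, with $q(0)=0$ and $q(r)\ge cr$. Then*

$$J(q)\ge s\,(c^2-\Lambda c_-^2).$$

**Proof.** If $c\ge0$, convexity gives $rq'\ge q\ge cr\ge0$. Hence $2rqq'-q^2\ge c^2r^2$, which proves the claim.

If $c<0$, we may assume $c=-1$ by homogeneity. Let $r_1=\sup\{r:q(r)\le0\}$. If $r_1=0$, then $q\ge0$ and the first case gives $J(q)\ge0\ge s(1-\Lambda)$. Assume now that $r_1>0$.

*Step 1: a comparison principle.* The function $k(r)=q(r)^2/r$, with $k(0)=0$, is Lipschitz, and $r^2k'=2rqq'-q^2$. For $0<y<w(r_*)$, the set $\{w>y\}$ is an interval with endpoints $\alpha_y\le r_*\le\beta_y<\infty$. By Fubini's theorem,

$$J(q)=\int_0^\infty k'(r)w(r)\,dr=\int_0^{w(r_*)}\big[k(\beta_y)-k(\alpha_y)\big]\,dy .$$

Thus $J(q)\ge J(\bar q)$ for every Lipschitz $\bar q$ with $\bar q(0)=0$ such that

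$$|\bar q|\ge|q|\ \text{ on }[0,r_*],\qquad|\bar q|\le|q|\ \text{ on }[r_*,\infty).\tag{4}$$

*Step 2: reduction to one corner.* We take $\bar q(r)=\max(-r,\ell(r))$ for a suitable affine function $\ell$.

If $r_1=\infty$, then $q$ is convex and bounded above, hence nonincreasing. Take $\ell\equiv q(r_*)$. Then $\bar q\le q\le0$ before $r_*$ and $q\le\bar q\le0$ after it, so (4) holds.

If $r_1<\infty$, let $\ell$ be the line through $(r_1,0)$ and $(r_*,q(r_*))$. When $r_1=r_*$, take a supporting line of $q$ at that point. By convexity, $\ell\ge q$ between $r_1$ and $r_*$, and $\ell\le q$ elsewhere. Since $q(r)\ge-r$, the same inequalities hold for $\bar q$. Also $\ell(0)\le0=\ell(r_1)$, so $\ell$ is nondecreasing. Hence $\bar q$, like $q$, is nonpositive before $r_1$ and nonnegative after it. We obtain:

- $\bar q\le q\le0$ on $[0,\min(r_1,r_*)]$;
- $0\le q\le\bar q$ on $[r_1,r_*]$, if $r_1<r_*$;
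- $q\le\bar q\le0$ on $[r_*,r_1]$, if $r_*<r_1$;
- $0\le\bar q\le q$ on $[\max(r_1,r_*),\infty)$.

So (4) holds again.

*Step 3: evaluation.* In both cases $\bar q(r)=-r+\mu(r-t)_+$ for some $\mu\ge1$ and $t\ge0$. The quantity $2r\bar q\bar q'-\bar q^2$ equals $r^2$ for $r<t$, and equals $r^2-2\mu r^2+\mu^2(r^2-t^2)$ for $r>t$. Therefore

$$J(\bar q)=s-2\mu U(t)+\mu^2V(t).\tag{5}$$

If $V(t)=0$, then $U(t)=0$ and $J(\bar q)=s$. Otherwise, minimizing over $\mu$ gives $J(\bar q)\ge s-U(t)^2/V(t)\ge s(1-\Lambda)$. $\square$

Part I of the next theorem is elementary convex geometry. It contains Theorem 1 of Nespoli et al. (2025) and shows that the side condition cannot be dropped point-wise. Parts II and III are the new statements.

**Theorem 1 (Two-sided reduction on convex hypersurfaces).** *Let $M=\partial K$ be a convex hypersurface.*

***I – Point-wise gain.*** *If $\hat z\notin\operatorname{int}K$, then $\Delta\ge\|\delta_\pi\|^2$ for every $z\in M$. If $\hat z\in\operatorname{int}K$ and $K$ is not a half-space, then $\Delta<0$ for some $z\in M$.*

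***II – Expected gain.*** *Let $\varepsilon=R\xi$, where $R$ is a scale variable with index $\Lambda$, and $\xi$ is any random vector independent of $R$ with $\mathbb E\|\xi\|^2<\infty$. For every $z\in M$,*

$$\mathbb E\Delta\ \ge\ \mathbb Eg^2-\Lambda\,\mathbb Eg_-^2 .\tag{6}$$

*In particular, if $\xi$ is symmetric, meaning that $-\xi$ has the same law as $\xi$, then*

$$\mathbb E\|\tilde z-z\|^2\ \le\ \mathbb E\|\hat z-z\|^2-\Big(1-\frac\Lambda2\Big)\mathbb Eg^2 .\tag{7}$$

***III – Optimality.*** *Fix a scale variable $R$ and $n\ge2$. The infimum of $\mathbb E\Delta/\mathbb Eg^2$ over $C^\infty$ convex hypersurfaces, points $z\in M$ and symmetric $\xi$ with $\mathbb Eg^2>0$ equals $1-\Lambda/2$. Hence reconciliation never increases the MSE in this class if and only if $\Lambda\le2$.*

**Proof.** **I.** If $\hat z\notin\operatorname{int}K$, then $\tilde z$ is the projection of $\hat z$ onto the convex set $K$. So $\delta_\pi^\top(z-\tilde z)\ge0$, and (1) gives the first claim.

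If $K$ is not a half-space, every interior point $\hat z$ lies on a segment joining two boundary points (Rockafellar, 1970, Theorem 18.4). The expression (1) is affine in $z$ and equals $-\|\delta_\pi\|^2<0$ at $z=\hat z$. It is therefore negative at one end of the segment.

**II.** Condition on $\xi$ and put $q(r)=b(r\xi)$. This function satisfies the hypotheses of Lemma 2 with $c=\nu^\top\xi$. Since $R$ has a density, Lemmas 1 and 2 give

$$\mathbb E[\Delta\mid\xi]=J(q)\ge s(c^2-\Lambda c_-^2).$$

Taking expectations and using $g=Rc$ proves (6). If $\xi$ is symmetric, then $\mathbb Eg_-^2=\frac12\mathbb Eg^2$, which gives (7).

**III.** It suffices to work in the plane, since free coordinates can be added. Fix $t>0$ with $V(t)>0$. Put $\mu=U(t)/V(t)$ and $\bar q(r)=-r+\mu(r-t)_+$ for $r\in\mathbb R$. By (5), $J(\bar q)=s-U(t)^2/V(t)$.

Round the corner of $\bar q$ inside a short interval around $t$ that excludes $0$. This gives a smooth convex function $q$, with Lipschitz constant $L$ say. By dominated convergence, $J(q)$ is as close to $J(\bar q)$ as we wish.

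For $\eta>0$ take $K=\{x:x_2\ge\eta\,q(x_1)\}$, $z=0$, and $\xi=\pm(1,0)$ with equal probabilities. The signed distance $b_\eta(r,0)$ has the sign of $q(r)$. Because $M$ is the graph of an $\eta L$-Lipschitz function,

$$\frac{\eta|q(r)|}{\sqrt{1+\eta^2L^2}}\le|b_\eta(r,0)|\le\eta|q(r)|.$$

So the convex functions $b_\eta(\cdot,0)/\eta$ converge point-wise to $q$ as $\eta\to0$. Their absolute values are at most $L|r|$, so they are $L$-Lipschitz, and by convexity their derivatives converge to $q'$. The ray $\xi=(1,0)$ therefore contributes $J(q)$ in the limit. The opposite ray contributes $s$, because $q(-r)=r$ for $r>0$. Hence

$$\eta^{-2}\,\mathbb E\Delta\to\tfrac12\big(J(q)+s\big),\qquad\eta^{-2}\,\mathbb Eg^2=\frac{s}{1+\eta^2}\to s .$$

The ratio can thus be brought arbitrarily close to $1-U(t)^2/(2sV(t))$. Since $U$ and $V$ are continuous, the infimum of this over $t>0$ is $1-\Lambda/2$. Part II gives the matching lower bound. $\square$

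Inequality (6) also covers biased forecasts. It gives a reduction as soon as $\mathbb Eg_+^2>(\Lambda-1)\,\mathbb Eg_-^2$.

### 3.2 Multiple constraints

A convex constraint can be combined with any number of linear ones, such as those of a hierarchy.

**Corollary 1 (Additional linear constraints).** *Let $M$ be a convex hypersurface of an affine subspace $A\subset\mathbb R^n$, with normal $\nu$ taken within $A$. Let $\Pi$ be the orthogonal projector onto the direction space of $A$. For $\varepsilon$ as in Theorem 1,*

$$\mathbb E\Delta\ge\mathbb E\|\varepsilon-\Pi\varepsilon\|^2+\mathbb Eg^2-\Lambda\,\mathbb Eg_-^2 .$$

**Proof.** By the Pythagorean theorem, $\varepsilon$ and $\Pi\varepsilon$ have the same nearest points in $M$. So $\Delta$ is $\|\varepsilon-\Pi\varepsilon\|^2$ plus the gain at $\Pi\varepsilon=R\,\Pi\xi$. Apply (6) within $A$. $\square$

Theorem 2 of Nespoli et al. (2025) allows several nonlinear convex constraints. There the sign condition cannot be removed, even on average.

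**Example 1 (Two convex constraints).** Let $k$ be smooth, with $|k''|\le2$, and let its only zeros be simple zeros at $0$ and $\pm2$. On $\mathbb R^3$ put

$$f_1=\eta x_1^2-x_2,\qquad f_2=f_1+\eta\,k(x_1).$$

Both functions are convex. Their gradients are independent on $M=\{f_1=f_2=0\}$, which consists of three parallel lines. Take $z=0$ and $\varepsilon=(N,0,0)$ with $N$ standard normal. The base MSE is $1$. As $\eta\to0$, the reconciled MSE tends to $4\,\mathbb P(|N|>1)>1.26$.

### 3.3 Applicability of Theorem 1

The condition $\Lambda<2$ holds for many standard error laws.

**Corollary 2 (Standard error laws).** *Let $M$ be any convex hypersurface and $z\in M$, and suppose $\mathbb Eg^2>0$. Reconciliation strictly reduces the MSE in each of the following cases, at every noise level and for every covariance or scatter matrix.*

1. *The error is centered Gaussian, with covariance of rank at most $7$.*
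2. *The error is centered Gaussian, $n$ is arbitrary, and the constraint depends on at most $7$ linear combinations of the variables.*
3. *The error is centered multivariate Student with $k$ degrees of freedom, $2<k\le10$, and $n$ is arbitrary.*
4. *The error is $e^{\varsigma N}\xi$ with $\varsigma\ge0.4$, where $N$ is standard normal and $\xi$ is any independent, symmetric, square integrable vector, and $n$ is arbitrary.*

**Proof.** Appendix A.2 shows that $R=(\chi^2_7)^{1/2}$ and $R=(\chi^2_{10})^{-1/2}$ are scale variables with $\Lambda<2$. In each case we apply (7).

In case 1, write $\varepsilon=C\zeta$ with $\zeta\sim\mathcal N(0,I_7)$ and $C$ an $n\times7$ matrix. Take $R=\|\zeta\|$ and $\xi=C\zeta/\|\zeta\|$.

In case 2, $M$ is a cylinder over a convex hypersurface of a subspace of dimension at most $7$. The gain depends only on the component of $\varepsilon$ in that subspace, so case 1 applies.

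In case 3, $\varepsilon$ is a centered Gaussian vector divided by an independent $(\chi^2_k)^{1/2}$. The variable $\chi^2_k$ is distributed as the product of $\chi^2_{10}$ and an independent $\mathrm{Beta}(k/2,5-k/2)$ variable, read as $1$ when $k=10$. Take $R=(\chi^2_{10})^{-1/2}$ and put the other factors into $\xi$, which is square integrable because $k>2$.

In case 4, $R=e^{\varsigma N}$ is a scale variable, and (2) gives $\Lambda\le1+(\varsigma\sqrt{2\pi})^{-1}<2$. $\square$

**Example 2 (Gaussian errors on a parabola).** For a Gaussian error in the plane we may take $R^2$ standard exponential. Then $U^2/(sV)=(1+t^2)^2e^{-t^2}$, so $\Lambda=4/e$. On a parabola, or any other convex curve, reconciliation retains at least $1-2/e\approx26\%$ of the gain on the tangent line.

The error model matters here. If $\hat z$ is the exact conditional mean of $z$ given the forecaster's information, no post-processing can lower its MSE. Example 1 of Nespoli et al. (2025) describes a forecast of this kind. Corollary 2 concerns forecasts that scatter symmetrically around the truth.

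### 3.4 Gaussian errors in high dimension

The length of an isotropic Gaussian vector concentrates as $n$ grows, and (7) stops giving a reduction. The next theorem shows that the MSE can then really increase, and determines how much curvature is tolerated.

Let $\mathbb B$ be the closed unit ball. We say that $M=\partial K$ has *radius of curvature at least $\tau$* if $K=K_0+\tau\mathbb B$ for a closed convex set $K_0$. For compact $K$ with $C^2$ boundary, Blaschke's rolling theorem identifies this with all principal curvatures being at most $1/\tau$ (Schneider, 2014).

**Theorem 2 (Isotropic Gaussian errors).** *Let $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$.*

***I – Reduction.*** *If a convex hypersurface $M$ has radius of curvature at least $\tau$, then for every $z\in M$,*

$$\mathbb E\Delta>\sigma^2\Big(1-\frac{64\sqrt n\,\sigma^2}{\tau^2}\Big).$$

*So the MSE strictly decreases whenever $\sigma\le\frac18\tau n^{-1/4}$.*

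***II – Optimality of the exponent.*** *Let $\sigma=2\tau n^{-1/4}$. For all large $n$ there are a compact $C^\infty$ convex hypersurface with radius of curvature at least $\tau$, and a point $z$ on it, such that $\mathbb E\Delta<0$.*

**Proof.** Rescale so that $\sigma=1$, and let $R=\|\varepsilon\|$, with density $\rho$. At almost every point, $u=\nabla b$ exists and is the unit vector attaining (3). Put

$$\varphi=b-g\ge0,\qquad\psi=1-\nu^\top u=\tfrac12\|u-\nu\|^2\in[0,2].$$

The function $\varphi$ is convex, vanishes at $0$, and satisfies $\nu^\top\nabla\varphi=-\psi$.

We use Gaussian integration by parts (Stein, 1981) in the forms $\mathbb E[\varepsilon^\top\nabla F]=\mathbb E[(R^2-n)F]$ and $\mathbb E[gF]=\mathbb E[\nu^\top\nabla F]$. With Lemma 1, the first gives

$$\mathbb E\Delta=\mathbb E\big[(R^2-n-1)\,b^2\big].\tag{8}$$

Expand $b^2=g^2+2g\varphi+\varphi^2$. We have $\mathbb E[(R^2-n-1)g^2]=1$. The second form, applied twice, gives

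$$\mathbb E[(R^2-n-1)g\varphi]=2\,\mathbb E[g\varphi]-\mathbb E[(R^2-n-1)\psi]=-\mathbb E[(R^2-n+1)\psi].$$

Hence

$$\mathbb E\Delta=1+\mathbb E[(R^2-n-1)\varphi^2]-2\,\mathbb E[(R^2-n+1)\psi].\tag{9}$$

Part II follows by evaluating (9) on a thickened disc, which we do in Appendix A.3. We now prove Part I.

*Step 1: pairing radii.* By convexity, $\mathbb E[(R^2-n)\varphi^2]=2\,\mathbb E[\varphi\,\varepsilon^\top\nabla\varphi]\ge2\,\mathbb E\varphi^2$. Applying this to three quarters of that term in (9) gives

$$\mathbb E\Delta\ge1+\mathbb E\big[(R^2-n)(\tfrac14\varphi^2-2\psi)\big]+\mathbb E\big[\tfrac12\varphi^2-2\psi\big].$$

The function $v(r)=r\rho(r)$ is proportional to $r^ne^{-r^2/2}$. It increases up to $\sqrt n$, then decreases, and $-v'=(r^2-n)\rho$. For $R>\sqrt n$, let $\varepsilon^\circ$ be the point on the ray of $\varepsilon$ with $\|\varepsilon^\circ\|<\sqrt n$ and $v(\|\varepsilon^\circ\|)=v(R)$. We mark values at $\varepsilon^\circ$ with a circle. Changing variables to $v$ on both sides of $\sqrt n$ gives

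$$\mathbb E[(R^2-n)F]=\mathbb E[(R^2-n)_+(F-F^\circ)]$$

for measurable $F$ of polynomial growth. Since $\varphi$ is nondecreasing along rays, we may define $S=(\varphi^2-\varphi^{\circ2})^{1/2}$. Then

$$\mathbb E\Delta\ge1+\mathbb E\Big[(R^2-n)_+\big\{\tfrac14S^2-2(\psi-\psi^\circ)\big\}\Big]+\mathbb E\big\{\tfrac12\varphi^2-2\psi\big\}.\tag{10}$$

*Step 2: bounding the turn of the normal.* Put $T=\tau-g_-$ and suppose $T>0$. Then $\tau+b\ge T>0$. By (3), $\varepsilon=p+(\tau+b)u$, where $p$ is the nearest point of $K_0$. For any unit vector $u'$ we have $h_K(u')\ge u'^\top p+\tau$, and so

$$b-\big(u'^\top\varepsilon-h_K(u')\big)\ge(\tau+b)(1-u'^\top u)\ge\tfrac T2\|u-u'\|^2 .$$

For $u'=\nu$, the left side is $\varphi$. For $u'=u^\circ$, it is

$$\varphi-\varphi^\circ-(u^\circ-\nu)^\top(\varepsilon-\varepsilon^\circ)\le\varphi-\varphi^\circ,$$

because $u^\circ-\nu=\nabla\varphi(\varepsilon^\circ)$ and $\varphi$ is nondecreasing along the ray. These two choices give

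$$\psi\le\frac\varphi T,\qquad\psi-\psi^\circ\le\|u-\nu\|\,\|u-u^\circ\|\le\frac2T\sqrt{\varphi(\varphi-\varphi^\circ)}\le\frac{2S}T .$$

*Step 3: conclusion.* When $T>0$, completing the square shows that both expressions in braces in (10) are at least $-16/T^2$. They are always at least $-4$. We use the first bound when $T>2$, in which case $\tau/T\le(2+g_-)/2$. We use the second otherwise, in which case $\tau\le2+g_-$. Either way, both expressions are at least $-4(2+g_-)^2/\tau^2$.

The moments of the normal law give

$$\mathbb E(2+g_-)^2=\tfrac92+\tfrac4{\sqrt{2\pi}}<6.1,\qquad\mathbb E(2+g_-)^4=\tfrac{59}2+\tfrac{48}{\sqrt{2\pi}}<49 .$$

Since $\mathbb E(R^2-n)^2=2n$, the Cauchy–Schwarz inequality yields

$$\mathbb E\Delta\ge1-\frac4{\tau^2}\big(7\sqrt{2n}+6.1\big)>1-\frac{64\sqrt n}{\tau^2}.\qquad\square$$

At the threshold of Part I, the error has typical length $\tau n^{1/4}/8$. For large $n$ this exceeds $\tau$, so the result goes beyond a local approximation of $M$ by its tangent plane.

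### 3.5 Non-constant sign curvature manifolds

Now let $M$ be a closed $C^2$ submanifold without boundary, of codimension $m$ with $1\le m<n$. Assume that its *reach* is at least $\tau$, meaning that every point at distance less than $\tau$ from $M$ has a unique nearest point. By Federer (1959, Theorems 4.8 and 4.18), the projection is then continuous on that neighborhood, and the assumption is equivalent to

$$\operatorname{dist}(p'-p,\,T_pM)\le\frac{\|p'-p\|^2}{2\tau}\qquad\text{for all }p,p'\in M.\tag{11}$$

Let $\varepsilon_N$ be the component of $\varepsilon$ normal to the tangent space $T_zM$. For $\varepsilon\ne0$, let $\omega=\arcsin(\|\varepsilon_N\|/\|\varepsilon\|)$ be the angle between $\varepsilon$ and $T_zM$.

**Theorem 3 (Manifolds of any codimension).**

***I – Point-wise gain.*** *Let $0<\|\varepsilon\|<\tau$. Then $\Delta\ge0$ whenever*

$$\omega\ge3\arcsin\frac{\|\varepsilon\|}{2\tau},\tag{12}$$

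*and in particular whenever $\|\varepsilon_N\|\ge3\|\varepsilon\|^2/(2\tau)$. For every positive angle that violates (12), some manifold of reach at least $\tau$ has $\Delta<0$.*

***II – Expected gain.*** *For any error law, $\mathbb E\Delta>0$ if $\mathbb E\|\varepsilon_N\|^2>36\,\mathbb E\|\varepsilon\|^4/\tau^2$. For $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$, this holds when*

$$\sigma\le\frac{\tau\sqrt m}{6(n+1)} .$$

*For fixed $m$ and large $n$, this noise level is optimal up to an absolute constant factor.*

**Proof.** **I.** Put $r=\|\varepsilon\|$ and $\omega_0=\arcsin(r/(2\tau))<\pi/6$. Suppose that $\omega\ge3\omega_0$ and $\Delta<0$.

If $x$ is a normal vector of length $r$, then (11) gives $\|x-p\|^2\ge r^2+(1-r/\tau)\|p\|^2$ for all $p\in M$. So $x$ projects to $0$ and has gain $r^2>0$.

Rotate $\varepsilon$ towards $\varepsilon_N$, keeping its length fixed. Along this path the angle with $T_zM$ increases strictly and the gain is continuous. Hence some $\varepsilon^*$ on the path has angle $\omega^*>\omega$ and gain zero. Its projection $p$ has length $r$.

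By (11) at the origin, the angle between $p$ and $T_zM$ is at most $\omega_0$. Let $\gamma$ be the angle between $p$ and $\varepsilon^*$. If $\gamma>0$, the unit vector $u$ along $\varepsilon^*-p$ is normal to $M$ at $p$. The triangle with vertices $0,p,\varepsilon^*$ is isosceles, so (11) at $p$ gives

$$r\sin(\gamma/2)=|u^\top p|\le r^2/(2\tau).$$

Thus $\gamma\le2\omega_0$, and $\omega^*\le\omega_0+\gamma\le3\omega_0\le\omega$. This is a contradiction. The simpler sufficient condition follows from $\sin3\omega_0\le3\sin\omega_0$.

**II.** Put $D=\|\delta_\pi\|$ and $\kappa=\|\tilde z\|^2/(2\tau)\le2\|\varepsilon\|^2/\tau$. Applying (11) at $\tilde z$ in (1) gives $\Delta\ge D^2-2D\kappa$. Applying (11) at the origin gives $D\ge\|\varepsilon_N\|-\kappa$. Hence

$$\Delta\ge(D-\kappa)^2-\kappa^2\ge(\|\varepsilon_N\|-2\kappa)_+^2-\kappa^2 .$$

By the triangle inequality in $L^2$, the right side has positive mean if $\mathbb E\|\varepsilon_N\|^2>9\,\mathbb E\kappa^2$, which the hypothesis implies. For Gaussian errors, $\mathbb E\|\varepsilon_N\|^2=m\sigma^2$ and $\mathbb E\|\varepsilon\|^4=n(n+2)\sigma^4<(n+1)^2\sigma^4$.

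The two optimality claims are proved in Appendix A.4. $\square$

Letting $\tau\to\infty$ in Part I recovers the linear theorem of Panagiotelis et al. (2021).

## 4 Conclusions

On a convex hypersurface, the losses from reconciling interior forecasts are controlled by the gains on exterior ones. For symmetric errors, the worst-case balance depends on a single index of the error's scale, and Theorem 1 computes it exactly. Table 1 collects the consequences for isotropic Gaussian errors.

| Constraint | MSE decreases for | Result |
|---|---|---|
| Linear | every $\sigma$ | Panagiotelis et al. (2021) |
| Convex hypersurface, $n\le7$ | every $\sigma$ | Corollary 2 |
| Convex hypersurface, radius of curvature at least $\tau$ | $\sigma\le\tau/(8n^{1/4})$ | Theorem 2 |
| Codimension $m$, reach at least $\tau$ | $\sigma\le\tau\sqrt m/(6(n+1))$ | Theorem 3 |

*Table 1: Safe noise levels. The powers of $n$ in the last two rows are optimal.*

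### 4.1 Future research directions

We have not determined the first dimension in which a Gaussian error can make projection onto a convex hypersurface harmful. It is at least $8$ by Corollary 2 and finite by Theorem 2. Part III of Theorem 1 does not settle it, because its extremal vectors $\xi$ lie on a single line. We also do not know whether some other coherent operator reduces the Gaussian MSE on every convex hypersurface in every dimension.

## A Appendix

### A.1 Proof of inequality (2)

Fix $t>0$ with $V(t)>0$, and let $Q(t)=\sup_{r>t}r^3\rho(r)$. This is finite, because $w$ is bounded and $(r-r_*)w(r)\le s$. Substituting $r=te^y$ gives

$$U=\int_0^\infty a(y)\,dy,\qquad V=\int_0^\infty(1-e^{-2y})\,a(y)\,dy,$$

where $a(y)=r^3\rho(r)\in[0,Q]$. Since $1-e^{-2y}$ is increasing, $V$ is smallest for a given $U$ when $a=Q$ on $[0,U/Q]$. Using $1-e^{-2y}\le2y/(1+y)$, we get

$$V\ge U-\tfrac Q2\big(1-e^{-2U/Q}\big)\ge\frac{U^2}{U+Q}.$$

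That is,

$$U(t)^2/V(t)\le U(t)+Q(t).\tag{13}$$

Since $U\le s$, inequality (2) follows.

### A.2 The index for Gaussian and Student errors

We treat $R^2\sim\chi^2_7$ and $R^{-2}\sim\mathrm{Gamma}(5,1)$. The second $R$ is a constant multiple of $(\chi^2_{10})^{-1/2}$. The weights $w$ are proportional to $r^8e^{-r^2/2}$ and $r^{-9}e^{-1/r^2}$. Each increases and then decreases, so both laws are scale variables.

By (13), $U^2/V\to0$ at infinity. To prove $\Lambda<2$, it therefore suffices to show that $F=2sV-U^2$ is positive everywhere.

Put $B(r)=U(r)+r\,w(r)$. From $U'=-w$ and $V'=-2(U-V)/r$ we obtain

$$B'=r\,w',\qquad\Big(\frac F{r^2}\Big)'=\frac{2U\,(B-2s)}{r^3}.$$

Thus $B$ increases from $s$ and then decreases to $0$. Suppose that $r_-<r_+$ satisfy

$$B(r_-)<2s<B(r_+),\qquad U(r_-)^2<2s\,V(r_+).\tag{14}$$

Then $\{B\ge2s\}$ is an interval $[t_1,t_2]$ with $r_-<t_1<r_+$. The function $F/r^2$ decreases up to $t_1$, increases up to $t_2$, and then decreases strictly to $0$. So $F>0$ everywhere if $F(t_1)>0$. Since $U$ and $V$ are decreasing, $F(t_1)\ge2sV(r_+)-U(r_-)^2>0$.

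It remains to check (14) at two points for each law.

For $R^2\sim\chi^2_7$, put $x=r^2$ and

$$a=\frac{x^{7/2}e^{-x/2}}{15\sqrt{2\pi}},\qquad P=\mathbb P(R>r)=\operatorname{erfc}\sqrt{x/2}+2a\Big(\frac1x+\frac5{x^2}+\frac{15}{x^3}\Big).$$

Then $s=7$, $U=7P+2a$, $V=U-xP$ and $B=U+2xa$.

For $R^{-2}\sim\mathrm{Gamma}(5,1)$, put $y=r^{-2}$ and $G_k=1-e^{-y}\sum_{j=0}^{k-1}y^j/j!$. Then $s=1/4$, $U/s=G_4$, $V/s=G_4-4G_5/y$ and $B/s=G_4+y^4e^{-y}/3$.

These formulas give the following values, rounded to four decimals. Both rows satisfy (14).

| Law | $r_-^2$ | $r_+^2$ | $B(r_-)/s$ | $B(r_+)/s$ | $U(r_-)^2/s^2$ | $2V(r_+)/s$ |
|---|---|---|---|---|---|---|
| $R^2\sim\chi^2_7$ | 6.30 | 6.33 | 1.9971 | 2.0023 | 0.5035 | 0.5055 |
| $R^{-2}\sim\mathrm{Gamma}(5,1)$ | 1/5.7 | 1/5.6 | 1.9973 | 2.0216 | 0.6723 | 0.6790 |

### A.3 Proof of Theorem 2, Part II

Take $\sigma=1$, so that $\tau=n^{1/4}/2$. Let

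$$K_0=\{(x',\tau):x'\in\mathbb R^{n-1},\ \|x'\|\le\sqrt n\},\qquad K=K_0+\tau\mathbb B .$$

Then $z=0$ lies on $\partial K$. Writing $\varepsilon=(\varepsilon',\varepsilon_n)$, we have $g=-\varepsilon_n$. With $Y=\|\varepsilon'\|-\sqrt n$,

$$\varphi=\sqrt{(\tau+g)^2+Y_+^2}-(\tau+g),\qquad\psi=1-\frac{\tau+g}{\sqrt{(\tau+g)^2+Y_+^2}} .$$

Let $Z\sim\mathcal N(0,\frac12)$. By the central limit theorem, as $n\to\infty$,

$$\Big(\frac{R^2-n}{\sqrt n},\ \tau\varphi,\ \tau^2\psi\Big)\to\big(2Z,\ \tfrac12Z_+^2,\ \tfrac12Z_+^2\big)\quad\text{in law.}$$

On the event $\{g>-\tau/2\}$ we have $\tau\varphi\le Y_+^2$ and $\tau^2\psi\le2Y_+^2$. Each moment of $Y$ and of $(R^2-n)/\sqrt n$ is bounded uniformly in $n$. The complementary event has probability at most $e^{-\sqrt n/32}$, and it contributes $o(1)$ to (9) because $\varphi\le2R$ and $\psi\le2$. So we may pass to the limit in (9).

Using $\sqrt n/\tau^2=4$, $\mathbb EZ_+^3=1/(2\sqrt\pi)$ and $\mathbb EZ_+^5=1/\sqrt\pi$, we find

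$$\mathbb E\Delta\to1+4\,\mathbb E\big[\tfrac12Z_+^5-2Z_+^3\big]=1-\frac2{\sqrt\pi}<0 .$$

To obtain a $C^\infty$ example, fix a large $n$. Approximate $K_0$ in Hausdorff distance by a smooth convex body, and translate slightly so that $0\in\partial K$. By (3), $b$ changes by a uniformly small amount. By (8), $\mathbb E\Delta$ remains negative.

### A.4 Optimality in Theorem 3

**The angle.** Let $M$ be a circle of radius $\tau$. Let the error have length $r<\tau$ and point to the inner side of the tangent, at angle $\omega$. The distance $\varrho$ from $\hat z$ to the center satisfies

$$\varrho^2=\tau^2+r^2-2\tau r\sin\omega .$$

The law of cosines gives $r^2=(\tau-\varrho)^2+(\varrho/\tau)\|\tilde z-z\|^2$. Hence

$$\Delta=\frac{(\tau-\varrho)\big(\tau(\tau-\varrho)-r^2\big)}{\varrho}.$$

So $\Delta<0$ exactly when $\tau-r^2/\tau<\varrho<\tau$. By the triple angle formula, this is the range $\omega_0<\omega<3\omega_0$, where $\omega_0=\arcsin(r/(2\tau))$. Larger circles replace $\omega_0$ by any smaller positive angle, so every $\omega\in(0,3\omega_0)$ is covered. The product of the circle with a linear subspace gives examples in all dimensions and codimensions.

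**The noise level.** Take $\sigma=1$, $d=n-m$ and $H=2\sqrt m$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $e_1$ be the first basis vector of $\mathbb R^m$, and put

$$M=\big\{\big(x,\ H\chi(\|x\|/\sqrt d)\,e_1\big):x\in\mathbb R^d\big\},\qquad z=0 .$$

The Hessian of the graph function has norm at most $CH/d$, for an absolute constant $C$. By (11), the reach is at least $\tau=d/(CH)$. In other words, $\sigma=2C\tau\sqrt m/d$.

Write $\varepsilon=(\varepsilon_T,\varepsilon_N)$. Suppose that $\|\varepsilon_T\|\ge\frac34\sqrt d$ and $\|\varepsilon_N\|+H<\frac14\sqrt d$. Then the nearest point of $M$ is $(\varepsilon_T,He_1)$, and $\Delta=\|\varepsilon_N\|^2-H^2$. For fixed $m$, this event fails with probability exponentially small in $d$. Since $|\Delta|\le3\|\varepsilon\|^2$, we conclude that $\mathbb E\Delta\to m-4m<0$ as $n\to\infty$.
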